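# Robust Learning of Hidden Markov Models in Total Variation from Conditional Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank decompositions of multivariate distributions tolerate a misspecified latent structure when the error is measured in a Hilbert space norm. In high dimensions, however, such a guarantee may say little about the distribution. In this paper, we give a guarantee in total variation. Given query access to the conditionals $p(x_t\mid x_{<t})$ of an arbitrary distribution $p$ of $d$ variables, our algorithm returns, with high probability, an explicit distribution within $(1+\eta)\,\mathrm{OPT}+\delta$ of $p$. Here $\mathrm{OPT}$ is the distance from $p$ to the nearest hidden Markov model with $r$ states and $m$ output symbols or histogram bins. No singular value, separation or mixing condition is needed. For fixed $\eta>0$, the expected running time and the output size are quasi-polynomial in $d$, $r$, $m$ and $1/\delta$. The output can be sampled, but need not be a small hidden Markov model. The result extends to Hölder emission densities, and to latent trees of known topology queried in a suitable order.

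## 1 Introduction

Latent variable models give compact descriptions of high dimensional distributions, and hidden Markov models (HMMs) are the standard example. Real distributions are at best close to such a model. Song and Dai [1] therefore asked for estimators that use the low rank structure created by latent variables and remain accurate when that structure is misspecified. They applied the tensor train decomposition [2] to the kernel embedding of a distribution. If every reshaping along the chain is within $\epsilon$ of rank $r$, their decomposition is within $\sqrt{d-1}\,\epsilon$ of the embedding. In Hilbert space norms, approximation ratios close to one are now available at larger output rank [3, 4], as are agnostic learning algorithms for the corresponding quantum states [4, 5].

However, these norms can miss the entire distribution. As an illustration, take binary variables and the delta kernel, so that the embedding norm is the Euclidean norm of the probability table. The uniform distributions on strings of even and of odd parity are both small HMMs. They have disjoint supports, yet their Euclidean distance is $2^{1-d/2}$. A contamination of one percent can meanwhile have Euclidean norm $0.01$. For density estimation one would like robustness in total variation.

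Much less is known in this distance. Spectral methods assume nonsingular parameter matrices [6, 7, 8], and the analysis of misspecification in [7] needs the discrepancy of the pair marginals to be small compared with a singular value. Without such assumptions, learning from independent samples is at least as hard as learning parities with noise [6]. Conditional queries remove this obstacle. Kakade, Krishnamurthy, Mahajan and Zhang [9] learn any HMM from exact conditional probabilities, and Liu and Moitra [10] learn any low rank distribution from conditional samples. Both algorithms run in polynomial time, and both results assume that the distribution has exactly low rank. On the approximation side, the merging argument of [11] works in $L^1$, but multiplies the error by $r^{O(\log d)}$.

We show that conditional queries suffice to compete with the best HMM, whatever the distribution $p$ is. With high probability, our algorithm achieves

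$$\mathrm{TV}(p,\widehat p)\le(1+\eta)\min_q \mathrm{TV}(p,q)+\delta \quad\text{in expected time}\quad \exp\!\Big(O\big(\eta^{-2}\log^4 d\,\log^3(drm/\delta)\big)\Big),$$

where $q$ ranges over all HMMs with $r$ states and $m$ symbols or bins (Theorem 7). To our knowledge, no earlier quasi-polynomial algorithm tolerates a constant amount of misspecification for unrestricted HMMs. The result is a counterpart, for distributions, of the query algorithms that agnostically learn parities and decision trees [12, 13].

A second contribution is a substitute for the Hilbert space geometry. Misspecification can hide parts of $q$ from the learner, so we cannot expect $q$ to have a small $L^2$ norm relative to a reference distribution built from $p$. We show that a damped version of $q$ does have a bounded $L^{1+s}$ norm, with $1/s$ polylogarithmic for fixed $\eta$. We then replace singular vectors by monomials of degree $1/s$ in recursively learned features. The fitting step is a form of boosting [14, 15], and its stopping condition is low degree calibration [16]. Building a distribution by reweighting the product of its two halves is familiar from sequential Monte Carlo [17].

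The rest of the paper first sets up the $L^{1+s}$ view and the damped model. We then describe the hierarchical decomposition and the learning algorithm, and state the guarantees. The longer proofs are in the appendices.

## 2 Hidden Markov Models and Conditional Queries

Each variable takes values in $\Omega$. This is either $[0,1]$ cut into $m$ equal intervals, or an alphabet of $m$ letters. We call the intervals or letters *cells*. Densities are taken with respect to the uniform probability measure. We identify a measure with its density, and write $\alpha(g)=\int g\,d\alpha$. For probability densities, $\mathrm{TV}(p,q)=\int(p-q)_+$.

Let $\mathcal M(r,m)$ be the following class of laws of $X_{1:d}$. The latent variables $Z_1,\dots,Z_d$ form a Markov chain with $r$ states. Given the chain, the $X_t$ are independent, and the density of $X_t$ depends only on $Z_t$ and is constant on cells. Transitions and emissions may vary with $t$.

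The input is an arbitrary density $p(x)=\prod_t p(x_t\mid x_{<t})$. A *conditional query* evaluates, or samples from, $p(\cdot\mid x_{<t})$ at a prefix of our choice. On prefixes of density zero, the conditionals may be any fixed densities. Queries, uniform random draws, arithmetic operations and comparisons have unit cost.

A function is *explicit* if it is given by a circuit that reads the cells of its argument and makes no query. It is *queryable* if its program may also make queries.

For the analysis we fix a nearest model $q\in\mathcal M(r,m)$, and put $\mathrm{OPT}=\mathrm{TV}(p,q)$. Let $d\ge2$ and $0<\eta\le1$, and let $1/\delta\ge10$ be an integer. We use the parameters

$$H=\lceil\log_2d\rceil+1,\qquad C=\frac{d(r+4)}{\delta^2},\qquad \zeta=\frac{\delta}{2dr^2},\qquad A=\max\Big\{m,\frac{12dC^5}{\zeta}\Big\}.$$

Let $k$ be the smallest even integer with $k\ge1+4H^2\ln(3A)/\eta$, and set

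$$s=\frac1{k-1},\qquad W=A^2,\qquad U=(4/\delta)^{k-1},\qquad \kappa(\gamma)=\frac{(\gamma/192)^{2k}}m .$$

## 3 Measures as Functionals on $L^k$

Let $\mu$ be a positive probability density. We call a nonnegative measure $\alpha$ of mass at most one *regular* for $\mu$ if

$$\mathbb E_\mu\big[(\alpha/\mu)^{1+s}\big]\le4 .$$

The exponents $1+s$ and $k$ are conjugate. A regular measure therefore satisfies

$$|\alpha(g)|\le4\|g\|_{L^k(\mu)},\qquad \alpha\{\alpha/\mu>M\}\le4M^{-s}. \tag{1}$$

Integration against such a measure can be replaced by a weighted sum over random landmarks, which are drawn without knowing the measure.

**Lemma 1** *Let $\mu',\mu''$ be probability densities, $|g(x,y)|\le1$, and $0<\tau,\beta<1/2$. Suppose that $\mathbb E_{\mu''}|a|\le1$ and $\mathbb E_{\mu''}|a|^{1+s}\le4$, and put $f(x)=\mathbb E_{y\sim\mu''}[a(y)g(x,y)]$. Draw $N=\tau^{-O(k)}\log(1/\beta)$ independent points $y^j$ from $\mu''$. With probability at least $1-\beta$, there is $c\in\mathbb R^N$ with*

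$$\|c\|_1\le2,\qquad \Big\|f-\sum_jc_j\,g(\cdot,y^j)\Big\|_{L^k(\mu')}\le\tau .$$

**Proof** Let $M=(16/\tau)^{k-1}$ and $c_j=a(y^j)\mathbf 1\{|a(y^j)|\le M\}/N$. The truncation changes $f$ by at most $4M^{-s}=\tau/4$. By Hoeffding's inequality, $\|c\|_1>2$ has probability at most $e^{-2N/M^2}$. For each $x$, the sum deviates from its mean by more than $\tau/4$ with probability at most $2e^{-N\tau^2/(32M^2)}$.

By Markov's inequality, a sample of the stated size ensures, with probability $1-\beta$, that $\|c\|_1\le2$ and that these exceptional $x$ have $\mu'$-measure at most $(\tau/6)^k$. The error is at most $3$ on that set and at most $\tau/2$ elsewhere. ∎

## 4 Low Rank Structure Induced by Latent Variables

Split $\{1,\dots,d\}$ recursively into nearly equal intervals. This gives a binary tree with $H$ levels. For a node $v=[i,j]$, let $v',v''$ be its children, let $X_v=X_{i:j}$, and let $q_v$ be the marginal of $X_v$ under $q$. The *state* of $v$ is $S_v=(Z_i,Z_j)$.

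We will use one consequence of the Markov property repeatedly. Given all states down to some level, the subtrees rooted at that level are independent, and the law of each depends only on its own state.

The marginals of $p$ are not directly available. For each internal node $v=[i,j]$, the algorithm draws $C^4$ prefixes $x^l_{<i}$ from $p$ and uses the queryable density

$$\widetilde p_v(x_v)=C^{-4}\sum_{l}p(x_v\mid x^l_{<i}). \tag{2}$$

The rest of this section is used only in the analysis. An internal node $v$ is *bad* at $x$ if $q_v(x_v)>C^5\widetilde p_v(x_v)$. Leaves are never bad. A sample from $q$ may have very many bad nodes. Deleting such samples would destroy the low rank structure, so we damp the latent states that tend to produce them. Put

$$b_v(z)=\Pr_q[v\text{ is bad}\mid S_v=z],\qquad \omega_v(z)=\mathbf 1\{\Pr_q[S_v=z]\ge\zeta\}\;e^{-\eta b_v(z)/H}.$$

Writing $u\preceq v$ for the nodes in the subtree of $v$, define

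$$\alpha_v^z(g)=\mathbb E_q\Big[g(X_v)\prod_{u\preceq v}\omega_u(S_u)\,\Big|\,S_v=z\Big],\qquad \widetilde q=\sum_z\Pr_q[S_{\rm root}=z]\,\alpha_{\rm root}^z .$$

For a state of probability zero we set $\alpha_v^z=0$. These measures have mass at most one, and $\widetilde q\le q$. They retain the latent structure:

$$\alpha_v^z=\omega_v(z)\sum_{z',z''}\Pr_q[S_{v'}=z',S_{v''}=z''\mid S_v=z]\;\alpha_{v'}^{z'}\otimes\alpha_{v''}^{z''}. \tag{3}$$

In particular, the pointwise maximum $\bar\alpha_v=\max_z\alpha_v^z$ satisfies

$$\bar\alpha_v\le\bar\alpha_{v'}\otimes\bar\alpha_{v''},\qquad \bar\alpha_v\le q_v/\zeta. \tag{4}$$

After damping, the number of bad nodes has an exponential moment.

**Lemma 2** *Let $n(x_v)$ count the bad nodes in the subtree of $v$. Then $\alpha_v^z\big((1+\eta)^{n/H}\big)\le1$ for every $z$.*

**Proof** Let $n_\ell$ count the bad nodes at level $\ell$ of the subtree, and let $Y_\ell$ be the sum of $b_u(S_u)$ over that level. Empty levels have $n_\ell=Y_\ell=0$. Given the states down to level $\ell$, the mean of $(1+\eta)^{n_\ell}$ is $\prod_u(1+\eta b_u(S_u))\le e^{\eta Y_\ell}$. Hölder's inequality over the $H$ levels gives

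$$\alpha_v^z\big((1+\eta)^{n/H}\big)\le\mathbb E_q\Big[\prod_\ell\big(e^{-\eta Y_\ell}(1+\eta)^{n_\ell}\big)^{1/H}\,\Big|\,S_v=z\Big]\le1 .\qquad∎$$

## 5 Hierarchical Decomposition of Test Functions

The algorithm builds a reference density $\mu_v$ at every node. At a leaf, $\mu_v=\nu_v$ is uniform and $w_v=1$. At an internal node,

$$\nu_v=\mu_{v'}\otimes\mu_{v''},\qquad \mu_v=\frac{w_v\,\nu_v}{\mathbb E_{\nu_v}w_v}, \tag{5}$$

where $w_v$ is an explicit function with values in $[1,W]$. We can sample $\mu_v$ by recursive rejection sampling. We call $v$ *ready* if $\mathbb E_{\nu_v}w_v\le3$ and every $\alpha_v^z$ is regular for $\mu_v$.

Suppose that a queryable function $g$ has a noticeable integral under some unknown $\alpha_v^z$. Algorithm 1 lists explicit functions, one of which correlates with $g$. Algorithm 2 uses these lists to fit explicit functions. The two procedures call each other, moving down one level each time.

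---
**Algorithm 1** Tests$(v,w,g,\gamma)$

**In**: A node $v$, an explicit weight $w\ge1$, a queryable $g$ with $|g|\le1$, and an accuracy $\gamma$

**Out**: A list of explicit functions with values in $[-1,1]$

1. If $v$ is a leaf, return the indicators of the $m$ cells.
2. Put $\tau=\gamma/192$. Independently draw $x^1,\dots,x^N\sim\mu_{v'}$ and $y^1,\dots,y^N\sim\mu_{v''}$, with $N$ as in Lemma 1.
3. Compute $F'=\mathrm{Fit}\big(v',(g(\cdot,y^j))_{j\le N},\tau\big)$ and $F''=\mathrm{Fit}\big(v'',(g(x^j,\cdot))_{j\le N},\tau\big)$.
4. Return all functions $P(F'(x))\,Q(F''(y))/w(x,y)$, where $P,Q$ are monomials of degree $k-1$.
---

A *score* on a closed interval $J$ is a queryable function $\psi(x,\xi)\in[-1,1]$. For each $x$, it must be nondecreasing and $B$-Lipschitz in $\xi\in J$, and must vanish at some point of $J$. A score is thus the derivative of a convex loss.

---
**Algorithm 2** Boost$(v,w,\psi_{1:D},J,\gamma,\mathcal E)$

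**In**: A node $v$, a weight $w$, scores on $J$, an accuracy $\gamma$, and a rule giving a list $\mathcal E(F)$ of explicit extra tests bounded by one

**Out**: An explicit function $F=(F_1,\dots,F_D)$ with values in $J^D$

1. Let $\mu\propto w\nu_v$ and $\kappa=\kappa(\gamma)$. Set each $F_i$ to the left endpoint of $J$.
2. For each $i$, put $g_i(x)=\psi_i(x,F_i(x))$ and $\Phi_i=\mathrm{Tests}(v,w,g_i,\gamma)\cup\mathcal E(F)$.
3. Estimate $\mathbb E_\mu[\phi g_i]$ within $\kappa/4$ for all $i$ and all $\phi\in\Phi_i$.
4. If every estimate has absolute value below $3\kappa/4$, return $F$.
5. Otherwise pick an offending pair $(i,\phi)$, whose estimate has sign $\sigma$. Replace $F_i$ by $F_i-\sigma\kappa\phi/(2B)$, clipped to $J$ and rounded to a grid in $J$ of mesh at most $\kappa^2/(16B)$. Go to step 2.
---

For a queryable $G$ with values in $[-1,1]^D$, we define $\mathrm{Fit}(v,G,\tau)$ as Boost with

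$$w=w_v,\qquad \psi_i(x,\xi)=\frac{\xi-G_i(x)}2,\qquad J=[-1,1],\qquad B=1,\qquad \gamma=\frac\tau2,$$

and with $\mathcal E(F)$ the monomials of degree $k-1$ in $F$.

A *sampling failure* occurs if an empirical average misses its stated tolerance, or if the conclusion of Lemma 1 fails where the analysis uses it. All draws are fresh. Sample sizes are chosen so that each such event has conditional probability at most $\beta$, which we fix in Appendix D.

**Theorem 3** *Suppose that all proper descendants of $v$ are ready, that $1\le w\le W$ and $\mathbb E_{\nu_v}w\le3$, and that $0<\gamma\le1$. Barring sampling failures, Boost makes at most $16BD|J|/\kappa(\gamma)^2$ updates. Its final scores satisfy*

$$|\alpha_v^z(g_i)|\le\gamma\quad\text{for all }i,z,\qquad\quad |\mathbb E_\mu[\phi g_i]|\le\kappa(\gamma)\quad\text{for all }i\text{ and }\phi\in\mathcal E(F).$$

The proof is in Appendix A. The detected correlation $\kappa(\gamma)$ is very small, but it affects only the amount of work at the current node. The accuracy passed to the children shrinks by a constant factor, so it remains inverse polynomial after $H$ levels.

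## 6 Learning Algorithm

It remains to choose the weights $w_v$ so that every node is ready, and to fit $p$ at the root. We write $\widehat\nu_v$ and $\widehat\mu_v$ for the densities in (5) computed with estimated normalizers. The notation $\mathrm{clip}_J$ means projection onto the interval $J$.

---
**Algorithm 3** Robust Learning in Total Variation

**In**: Conditional queries to $p$, and parameters $r,m,\eta,\delta$

**Out**: A density $\widehat p$, explicit up to its normalizer, and a sampler for it

1. Draw the prefixes defining (2).
2. For each internal node $v$, from the bottom up:
   - Put $f_v=\mathrm{clip}_{[1,W]}(\widetilde p_v/\widehat\nu_v)$.
   - Let $w_v$ be the output of Boost at $v$ with weight $1$, score $(1-f_v(x)/\xi)/W$, $J=[1,W]$, $B=1$, $\gamma=1/W$ and $\mathcal E(F)=\{F/W\}$.
   - Estimate $1/\mathbb E_{\nu_v}w_v$ within a factor $1\pm\delta/(2d)$.
3. Let $\mu=\mu_{\rm root}$ and $f=\min\{p/\widehat\mu_{\rm root},U\}$. For each $\lambda\in\{0,\delta,\dots,1\}$, let $F_\lambda$ be the output of Boost at the root with weight $w_{\rm root}$, score $\mathrm{clip}_{[\lambda-1,\lambda]}\big((\xi-f(x))/\delta\big)$, $J=[0,U]$, $B=1/\delta$, $\gamma=\delta$ and $\mathcal E(F)=\{F/U\}$.
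4. Estimate $e_\lambda=\mathbb E_\mu(f-F_\lambda)_+$ and $t_\lambda=\mathbb E_\mu F_\lambda$ within $\delta$. By linear programming, find a probability vector $\pi$ minimizing the estimate of
$$\Psi(\pi)=\sum_\lambda\pi_\lambda e_\lambda+\Big(\sum_\lambda\pi_\lambda t_\lambda-1\Big)_+ .$$
5. Put $F=\delta+\sum_\lambda\pi_\lambda F_\lambda$, and return $\widehat p=F\mu/\mathbb E_\mu F$.
---

Barring sampling failures, $\widehat\nu_v$ and $\widehat\mu_v$ are within a factor $1\pm\delta$ of the true densities. The output is proportional to $F\prod_vw_v$. It can be sampled exactly by rejection, with no further access to $p$.

## 7 Performance Guarantees

We split the error according to the damped model:

$$\mathrm{TV}(p,\widehat p)=\underbrace{\int(p-\widetilde q)_+}_{E_1:\ \text{model error}}+\underbrace{\mathrm{TV}(p,\widehat p)-\int(p-\widetilde q)_+}_{E_2:\ \text{estimation error}} .$$

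Damping removes mainly those parts of $q$ on which $p$ has little mass. This controls the first term (the proof is in Appendix B).

**Theorem 4** *With probability at least $1-\delta$ over step 1, $E_1\le(1+\eta)\,\mathrm{OPT}+3\delta$.*

The second term requires the norms of the damped measures to stay bounded as we climb the tree. Under product references alone, they could square at each level. The learned weights prevent this. The next two theorems are proved in Appendix C.

**Theorem 5** *Barring sampling failures, every node is ready after step 2.*

**Theorem 6** *Barring sampling failures, $E_2\le14\delta$.*

Appendix D bounds the running time and shows that sampling failures have total probability at most $\delta$. Rescaling $\delta$ gives our main result.

**Theorem 7** *Let $d\ge2$, $0<\eta\le1$ and $0<\delta\le1/2$. Given conditional queries to any density $p$ on $\Omega^d$, one can compute a density $\widehat p$ that, with probability at least $1-\delta$, satisfies*

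$$\mathrm{TV}(p,\widehat p)\le(1+\eta)\min_{q\in\mathcal M(r,m)}\mathrm{TV}(p,q)+\delta .$$

*The output consists of an explicit function proportional to $\widehat p$ and an exact sampler that makes no queries. The expected running time, the output size and the expected time per sample are at most*

$$\exp\!\Big(O\big(\eta^{-2}\log^4d\,\log^3(drm/\delta)\big)\Big).$$

The approximation ratio does not depend on $d$, $r$ or $m$. Neither the error nor the running time involves a singular value of the model.

## 8 Applications

We give three consequences, with constant multiples of $\delta$ absorbed by rescaling.

**Nonparametric emissions.** The same error bound holds against all $r$-state HMMs on $[0,1]^d$ whose emission densities satisfy $|e(x)-e(x')|\le K|x-x'|^\theta$, for known $K\ge1$ and $\theta\in(0,1]$. Averaging each emission over cells changes the joint density by at most $dKm^{-\theta}$ in $L^1$. It therefore suffices to take $m=\lceil(dK/\delta)^{1/\theta}\rceil$. The density $p$ need not be smooth.

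**Conditional samples.** Over a finite alphabet, Theorem 7 needs only samples from the conditionals. The first time a prefix is queried, draw $md^2/\delta^4$ next symbols and store their empirical distribution. This simulates exact queries to a random distribution $p'$, whose tables could equally have been drawn in advance. Sequential coupling gives

$$\mathbb E\,\mathrm{TV}(p,p')\le\sum_t\mathbb E\,\mathbb E_{x\sim p}\mathrm{TV}\big(p(\cdot\mid x_{<t}),p'(\cdot\mid x_{<t})\big)\le\delta^2 .$$

Thus $\mathrm{TV}(p,p')\le\delta$ with probability $1-\delta$, and we apply Theorem 7 to $p'$.

**Latent trees.** Consider a known tree whose leaves are observed, whose latent nodes have $r$ states, and whose emissions are constant on cells. Order the leaves depth first, always visiting last a child with the most leaves. At any leaf, at most $\log_2d$ ancestors have an unvisited child, since each such ancestor has at least twice as many leaves as the child entered.

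The values of these ancestors and of the leaf's parent form the state of an HMM with at most $r^{1+\log_2d}$ states. Given conditional queries in this order, the error bound therefore holds against all such models on the tree. For fixed $\eta$ the time remains quasi-polynomial.

## 9 Discussion and Conclusion

We have shown that, with conditional queries, latent structure can be exploited under arbitrary misspecification, with error close to the best possible in total variation. Several questions remain. First, our running time is quasi-polynomial with a large exponent, whereas the correctly specified case takes polynomial time [9, 10]. We do not know whether this gap is necessary, and we make no practical claim for the algorithm. Second, the output is a circuit of quasi-polynomial size, and a small latent variable model would be preferable. Third, the damping acts on actual latent states. Our theorem therefore does not cover all distributions of low algebraic rank.

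# A Analysis of the Decomposition

**Proof of Theorem 3** We first bound the number of updates. Extend each score to be constant on either side of $J$. Let $\ell_i(x,\cdot)$ be its antiderivative with minimum zero. Then $0\le\ell_i\le|J|$ on $J$.

An offending test has $\sigma\mathbb E_\mu[\phi g_i]\ge\kappa/2$. Before clipping, the update therefore lowers $\mathbb E_\mu\ell_i(x,F_i(x))$ by at least

$$\frac{\kappa^2}{4B}-\frac B2\Big(\frac\kappa{2B}\Big)^2=\frac{\kappa^2}{8B}.$$

Clipping cannot increase the loss, because a minimizer lies in $J$. Rounding adds at most $\kappa^2/(16B)$. This gives the bound on the number of updates.

At termination, every listed test has $|\mathbb E_\mu[\phi g_i]|<\kappa$. It remains to prove the following claim, which we do by induction on the height of $v$.

*Claim. If $|\alpha_v^z(g)|\ge\gamma$ for some $z$, then Tests$(v,w,g,\gamma)$ returns some $\phi$ with $|\mathbb E_\mu[\phi g]|\ge\kappa(\gamma)$.*

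At a leaf, $w=1$ and $\alpha_v^z$ is constant on cells. Hence $\alpha_v^z(g)=m\sum_c\alpha_v^z(c)\,\mathbb E_\mu[\mathbf 1_cg]$, and some cell has correlation at least $\gamma/m$. (Leaves are always used with weight one.)

Now let $v$ be internal. By (3), there are $\alpha'=\alpha_{v'}^{z'}$ and $\alpha''=\alpha_{v''}^{z''}$ with $|(\alpha'\otimes\alpha'')(g)|\ge\gamma$. Fix them before the landmarks are drawn. Write $\mu'=\mu_{v'}$, $\mu''=\mu_{v''}$ and $G_j=g(\cdot,y^j)$. The theorem at $v'$ gives

$$|\alpha'(G_j-F'_j)|\le\tau,\qquad \big|\mathbb E_{\mu'}[P(F')(G_j-F'_j)]\big|\le2\kappa(\tau/2)\le\tau^k \tag{6}$$

for all $j$ and all monomials $P$ of degree $k-1$.

*Replacing one factor.* Let $a$ satisfy the moment conditions of Lemma 1 and be independent of the $y^j$. Put $f(x)=\mathbb E_{\mu''}[a(y)g(x,y)]$, and suppose that $|\alpha'(f)|\ge\theta\ge24\tau$. We construct a homogeneous polynomial $h$ of degree $k-1$ in $F'$ with

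$$\mathbb E_{\mu'}|h|^{1+s}=1,\qquad \mathbb E_{\mu'}[hf]\ge\theta/8,\qquad \sum|\text{coefficients of }h|\le(2\tau)^{-(k-1)}. \tag{7}$$

Take $c$ from Lemma 1. Put $f_N=\sum_jc_jG_j$ and $\widehat f=\sum_jc_jF'_j$. By (1) and (6),

$$|\alpha'(f-f_N)|\le4\tau,\qquad |\alpha'(f_N-\widehat f)|\le2\tau .$$

Another use of (1) gives $\|\widehat f\|_k\ge(\theta-6\tau)/4\ge3\theta/16$, where norms are taken under $\mu'$. Set

$$h=\widehat f^{\,k-1}\big/\|\widehat f\|_k^{k-1}.$$

The first property in (7) is immediate. The third follows from $\|c\|_1\le2$ and $\|\widehat f\|_k\ge4\tau$.

For the second, $\mathbb E_{\mu'}[h\widehat f]=\|\widehat f\|_k$ because $k$ is even. The calibration bound in (6) gives

$$\big|\mathbb E_{\mu'}[h(f_N-\widehat f)]\big|\le2(2\tau)^{-(k-1)}\tau^k\le\tau/4 .$$

Hölder's inequality gives $|\mathbb E_{\mu'}[h(f-f_N)]|\le\tau$. Hence $\mathbb E_{\mu'}[hf]\ge3\theta/16-5\tau/4\ge\theta/8$, which proves (7).

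*Replacing both factors.* Apply (7) with $a=\alpha''/\mu''$ and $\theta=\gamma$. We obtain $h'$ such that

$$\alpha''\big(y\mapsto\mathbb E_{x\sim\mu'}[h'(x)g(x,y)]\big)\ge\gamma/8=24\tau .$$

The function $h'$ satisfies the moment conditions of Lemma 1. It depends on the $y^j$ and on the computation of $F'$, but not on the $x^j$. We can therefore apply (7) with the two children exchanged and $a=h'$. This gives a polynomial $h''$ in $F''$ with

$$\mathbb E_{\nu_v}[h'h''g]\ge\gamma/64=3\tau .$$

Expanding both polynomials, some pair of monomials satisfies

$$\big|\mathbb E_{\nu_v}[P(F')Q(F'')g]\big|\ge3\tau(2\tau)^{2k-2}\ge3\tau^{2k}.$$

For $\phi=P(F')Q(F'')/w$, the correlation $\mathbb E_\mu[\phi g]$ is this expectation divided by $\mathbb E_{\nu_v}w\le3$. Its absolute value is at least $\tau^{2k}\ge\kappa(\gamma)$. ∎

# B Bounding Model Error

**Proof of Theorem 4** Let $\mathcal B$ be the set of points at which some node is bad. We first show that, with probability at least $1-\delta$,

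$$\int_{\mathcal B}\min\{p,q\}\le\delta. \tag{8}$$

Fix an internal node $v=[i,j]$. Write $x$ for the prefix $x_{<i}$ and $y$ for $x_v$. Define

$$R(y)=\{x:\ p(y\mid x)\ge q(y)/C\ \text{ and }\ p(x)\ge q(x)/C\}.$$

If a sampled prefix lies in $R(y)$, then $\widetilde p_v(y)\ge q(y)/C^5$, so $v$ is not bad. The points at which $v$ is bad are therefore covered by four events.

1. $x\notin R(y)$. Each of the two defining inequalities fails with $p$-probability at most $1/C$.
2. $q(x,y)>Cq(x)q(y)$. Conditioning on $Z_i=z$ gives $q(y\mid x)/q(y)\le\sum_zq(z\mid x)/q(z)$, where the sum is over states of positive probability. The right side has $q$-mean at most $r$. This event thus has $q$-probability at most $r/C$.
3. Neither of the above holds, and $p(R(y))<C^{-3}$. Here $x\in R(y)$ and $q(x,y)\le C^2p(x)q(y)$. The $q$-probability is at most $1/C$.
4. $p(R(y))\ge C^{-3}$, but no sampled prefix lies in $R(y)$. For each $y$, this has probability at most $e^{-C}\le1/C$ over the prefixes.

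Summing over nodes, the left side of (8) has mean at most $d(r+4)/C=\delta^2$. Markov's inequality proves (8). It follows that $q(\mathcal B)\le\mathrm{OPT}+\delta$.

Next we bound the mass that damping removes outside $\mathcal B$. States of probability below $\zeta$ account for at most $2dr^2\zeta=\delta$. Define $n_\ell$ and $Y_\ell$ as in Lemma 2, for the whole tree. Since $1-e^{-t}\le t$,

$$(q-\widetilde q)(\mathcal B^c)\le\delta+\frac\eta H\sum_\ell\mathbb E_q\big[Y_\ell\,\mathbf 1\{n_\ell=0\}\big].$$

Given the states down to level $\ell$, the expression in brackets has mean $\big(\sum_ub_u\big)\prod_u(1-b_u)$, where $b_u=b_u(S_u)$. This is at most the conditional probability that $n_\ell=1$. Each summand is therefore at most $q(\mathcal B)$, and

$$\int\min\{p,\widetilde q\}\ge\int_{\mathcal B^c}\min\{p,q\}-(q-\widetilde q)(\mathcal B^c)\ge1-\mathrm{OPT}-2\delta-\eta(\mathrm{OPT}+\delta).$$

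Since $E_1=1-\int\min\{p,\widetilde q\}$, the theorem follows. ∎

# C Bounding Estimation Error

**Proof of Theorem 5** Put $\rho_v=\bar\alpha_v/\mu_v$. For regularity it suffices to show that $\alpha_v^z(\rho_v^s)\le4$. At a leaf, $\rho_v\le m\le A$ and $A^s\le e^{1/4}$, so leaves are ready.

Let $v$ be internal, with all proper descendants ready. Theorem 3 applies to the call in step 2 and gives

$$|\alpha_v^z(1-f_v/w_v)|\le1,\qquad |\mathbb E_{\nu_v}[w_v-f_v]|\le W^2\kappa(1/W)\le\tfrac12 .$$

Since $\mathbb E_{\nu_v}f_v\le1+1/(1-\delta)$, we get $\mathbb E_{\nu_v}w_v\le3$. We also get $\alpha_v^z(f_v/w_v)\le2$.

Call an internal node $u$ *unlucky* at $x$ if $f_u(x_u)>2d\,w_u(x_u)$. For every $u\preceq v$ and every $z$, Markov's inequality gives

$$\alpha_u^z\{u\text{ is unlucky}\}\le1/d. \tag{9}$$

*A pointwise bound.* Fix $x_v$. Mark a node if its subtree contains a bad or an unlucky node. We claim that $\rho_u\le A$ at every unmarked node $u$. This holds at leaves. At an unmarked internal node, (4) and the claim at its children give

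$$\frac{\bar\alpha_u}{\nu_u}\le\min\Big\{A^2,\ \frac{C^5\widetilde p_u}{\zeta\,\nu_u}\Big\}\le\frac{2C^5}\zeta f_u .$$

Hence $\rho_u\le3\bar\alpha_u/(w_u\nu_u)\le12dC^5/\zeta\le A$.

At every internal node, (4) and (5) give $\rho_u\le3\rho_{u'}\rho_{u''}$. By induction, $\rho_u\le A(3A)^j$ if the subtree of $u$ has $j$ marked nodes. Let $n$ and $n'$ count the bad and the unlucky nodes in the subtree of $v$. Each of them marks at most $H$ nodes. Since $s\le\eta/(4H^2\ln(3A))$ and $\ln(1+\eta)\ge\eta/2$,

$$\rho_v^s\le A^s(3A)^{sH(n+n')}\le e^{1/4}(1+\eta)^{(n+n')/(2H)}. \tag{10}$$

*Taking expectations.* Let $n'_\ell$ count the unlucky nodes at level $\ell$. By iterating (3), the marginal of $\alpha_v^z$ on the blocks at that level is a nonnegative combination of products $\bigotimes_u\alpha_u^{z_u}$, with total weight at most one. By (9),

$$\alpha_v^z\big((1+\eta)^{n'_\ell}\big)\le(1+\eta/d)^d\le e .$$

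Hölder's inequality over the levels gives $\alpha_v^z\big((1+\eta)^{n'/H}\big)\le e$. Combining this with Lemma 2, (10) and the Cauchy–Schwarz inequality,

$$\alpha_v^z(\rho_v^s)\le e^{1/4}\sqrt e<4 .\qquad∎$$

**Proof of Theorem 6** All expectations are under $\mu=\mu_{\rm root}$. Put $a=\widetilde q/\mu$. Regularity is preserved by convex combinations, so Theorem 5 and (1) give

$$\mathbb Ea\le1,\qquad \mathbb E(a-U)_+\le4U^{-s}=\delta. \tag{11}$$

Fix $\lambda$ in the grid. The formula for the score $\psi$ in step 3 is defined for all real $\xi$. Its antiderivative $\ell(x,\xi)=\int_{f(x)}^\xi\psi(x,t)\,dt$ is convex in $\xi$, and

$$0\le(f-\xi)_++\lambda(\xi-f)-\ell(x,\xi)\le\delta/2 .$$

Let $g(x)=\psi(x,F_\lambda(x))$. Theorem 3 gives $|\mathbb E[ag]|\le\delta$ and $|\mathbb E[F_\lambda g]|\le U\kappa(\delta)\le\delta$. By convexity,

$$\mathbb E\,\ell(x,F_\lambda)\le\mathbb E\,\ell(x,a)+\mathbb E[g\,(F_\lambda-a)]\le\mathbb E\,\ell(x,a)+2\delta .$$

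Writing $e_*=\mathbb E(f-a)_+$ and using $\mathbb Ea\le1$, we obtain

$$e_\lambda+\lambda(t_\lambda-1)\le e_*+3\delta .$$

For any $\lambda'\in[0,1]$, choose a grid point $\lambda\in[\lambda',\lambda'+\delta]$. Since $t_\lambda\ge0$, we have $e_\lambda+\lambda'(t_\lambda-1)\le e_*+4\delta$. The minimax theorem now gives $\min_\pi\Psi(\pi)\le e_*+4\delta$.

The estimates change $\Psi$ by at most $2\delta$, so the chosen $\pi$ has $\Psi(\pi)\le e_*+8\delta$. By convexity, the function $F$ in step 5 satisfies

$$\mathbb E(f-F)_++(\mathbb EF-1)_+\le e_*+9\delta .$$

Normalizing $F$ either increases it pointwise, or decreases it pointwise by a total mass of $\mathbb EF-1$. In both cases $\mathbb E(f-F/\mathbb EF)_+\le e_*+9\delta$.

Finally, put $f_\infty=p/\widehat\mu_{\rm root}$. Then $\mathbb E|f_\infty-p/\mu|\le2\delta$. Since $f=\min\{f_\infty,U\}$, we have pointwise

$$(f_\infty-f)+(f-a)_+=(f_\infty-\min\{a,U\})_+\le(f_\infty-a)_++(a-U)_+ .$$

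Together with (11), this gives

$$\mathrm{TV}(p,\widehat p)\le2\delta+\mathbb E(f_\infty-f)+e_*+9\delta\le\mathbb E(f_\infty-a)_++12\delta\le\int(p-\widetilde q)_++14\delta .\qquad∎$$

# D Bounding Running Time

Let $L=\log(drm/\delta)$. Then $\log A=O(L)$ and $H\le k=O(H^2L/\eta)$. Take $\beta=\exp(-ck^2L)$ for a large absolute constant $c$. We stop any call of Boost that exceeds the number of updates in Theorem 3, so the following bounds hold even after a sampling failure.

The top level accuracies are $1/W$ and $\delta$, and each level of recursion divides the accuracy by $384$. All accuracies are therefore at least $e^{-O(L)}$. It follows that $N$, $1/\kappa$, $U$ and the number of updates per call are at most $\Lambda=e^{O(kL)}$.

Each call of Boost makes $\Lambda^{O(1)}$ calls on the children, so there are $\Lambda^{O(H)}$ calls in total. Each call examines $\Lambda^{O(k)}$ tests. By Hoeffding's inequality, every empirical average needs $\Lambda^{O(1)}$ samples.

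An update adds to the current circuit at most two circuits from the children, the circuit for the weight, and $\Lambda^{O(1)}$ gates. The weight $w_v$ is itself produced by a call with weight one. Circuit sizes thus grow by a factor $\Lambda^{O(1)}$ per level, and are at most $\Lambda^{O(H)}$.

Evaluating a score requires one evaluation of the score in the parent call, together with the current circuit. At the top of the recursion it requires polynomially many queries and the weights of the reference density. The cost is again $\Lambda^{O(H)}$.

A draw from $\mu_v$ takes at most $W$ rejection trials in expectation, and each trial draws once from each child. A draw from $\widehat p$ takes at most $(U+\delta)/\delta$ draws from $\mu_{\rm root}$ in expectation. Both therefore have expected cost $\Lambda^{O(H)}$.

The total expected time is

$$\Lambda^{O(k+H)}=\exp\big(O(k^2L)\big)=\exp\!\Big(O\big(\eta^{-2}\log^4d\,\log^3(drm/\delta)\big)\Big).$$

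The same count bounds the number of possible sampling failures. The constant $c$ enters that number only through a factor $c^{O(k)}$. For large $c$, a union bound makes their total probability at most $\delta$.

With probability at least $1-2\delta$, Theorems 4 and 6 therefore give $\mathrm{TV}(p,\widehat p)\le(1+\eta)\,\mathrm{OPT}+17\delta$. Running the algorithm with $1/\lceil17/\delta\rceil$ in place of $\delta$ proves Theorem 7. ∎
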